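# Asymptotically Optimal Sensor Count for Target Encapsulation by Memoryless Swarms With Summed Power-Law Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a disk robot can locate its neighbors when each of the $p$ sensors on its rim reports only the sum of all signals. We consider identical point sources that keep a safe distance from one another and whose signals decay as $d^{-\alpha}$ without cutoff. For noiseless sensors, the worst-case error over swarms of all sizes is $p^{-p/4}$, up to a factor exponential in $p$. This holds for every $\alpha>0$ and every placement on the rim. Consequently, $(4+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ sensors are necessary and sufficient for a safe, randomized, memoryless controller to encapsulate a target almost surely in all scenes of margin $\varepsilon$. These are scenes, enclosed by point sources, in which the task can be completed from every safe configuration by steps with slack greater than $\varepsilon$. Moreover, with a suitable number of equally spaced sensors, additive noise $\delta$ causes a location error of at most $\delta^{1-o(1)}$.

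## I. Introduction

An omnidirectional intensity sensor is among the simplest sensors a robot can carry. Its weakness is superposition: one close neighbor and several distant ones can produce the same reading. Sinhmar and Kress-Gazit [1] show that memoryless robots with such sensors can nevertheless encapsulate targets. They attribute each reading to a single *virtual source*, which gives a safe underestimate of the distance to the nearest neighbor, and they keep the signals short-ranged. Adding sensors does not remove the bias of this estimate, since a second neighbor inflates every reading that it reaches.

In this paper we ask how much of this loss is unavoidable. Can $p$ rim sensors separate a robot's neighbors from the rest of the swarm, even when the signals have no cutoff and the swarm is far larger than $p$? We show that they can, and we find the accuracy.

**Related work:** The approach of [1] is extended to moving targets in [2]. In [3], target signals may overlap, with the inverse-square law as an example. There the required separation between targets grows with their number, and collision avoidance still uses virtual sources. These works give sufficient conditions for particular controllers.

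Super-resolution theory bounds the error of locating point sources from band-limited data [4], [5], often through linear combinations of measurements that isolate one source. Inverse potential theory recovers a bounded number of sources from complete boundary data [6]. Our data are $p$ numbers, the sources are arbitrarily numerous, and only the nearest ones are sought.

The closest mathematical results are the recent sharp bounds on the zeros and critical points of point-charge potentials along a line [7]–[9]. Bounds of this kind give uniqueness when the number of sources is limited. The zero count inside Lemma IV.2 is of the same kind, and we do not claim that count as new. Our problem also requires a quantitative estimate that controls all remaining sources. We obtain it using Weinstein's axially symmetric potentials [10] and the Bers–Vekua similarity principle [11]. Our controller combines buffered Voronoi cells [12] with the standard idea of acting on the preimage of a sensor reading [13].

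**Contribution:** For power-law signals without cutoff, we prove (i) upper and lower bounds on the location error that match up to a factor exponential in $p$, uniformly in swarm size and sensor placement, (ii) the asymptotically exact number of sensors needed by safe memoryless controllers at a given margin, and (iii) a noise bound for equally spaced sensors. The results are asymptotic in $p$ and concern the information in the readings. We do not bound computation or encapsulation time.

## II. Preliminaries

### A. Environment and Robot Model

We identify the plane with $\mathbb C$ and use the robot radius as the unit of length.

**Robot:** A robot is a unit disk. At each time step it turns and then moves straight by a vector $v$ with $|v|\le1$, possibly $v=0$. Its sensors are at distinct points $\zeta_1,\dots,\zeta_p$ of the unit circle in its own frame. We call this list the *placement*.

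**Signal sources:** Every robot has a point source at its center. There are also fixed point sources, which represent the target, parked robots and walls. Any two sources must stay at least the safe distance $s\ge2$ apart. In a robot's frame, the other sources therefore form a *crowd*: a finite set $Y\subset\{|y|\ge s\}$ with pairwise distances at least $s$.

**Assumption 1.** All sources emit the same known signal $B(d)=d^{-\alpha}$, where $\alpha>0$. The robot measures only the vector $z(Y)$ with entries
$$z_k(Y)=\sum_{y\in Y}|y-\zeta_k|^{-\alpha},\qquad k=1,\dots,p.$$

This is the summation model of [1] with an influence distance larger than the workspace. Unlike [1], we use one signal type and model walls as rows of point sources.

**Scene:** A scene consists of a finite set $S$ of fixed sources with pairwise distances at least $s$, a bounded component $F$ of $\{x:\operatorname{dist}(x,S)\ge s\}$, a number $n$ of mobile robots, and a target $x_g\in S$ with parameters $n_g$ and $r_g^{\rm encap}>s$. The *safe configurations* are the points of $F^n$ with pairwise distances at least $s$. They form a compact set.

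**Target encapsulation:** The target is encapsulated when at least $n_g$ robots lie in the annulus $s<|x-x_g|\le r_g^{\rm encap}$.

**Controller:** A memoryless controller is a measurable rule that assigns to each reading vector a probability distribution on turns and step lengths. All robots apply it at each time step, with independent randomness. It is *safe* if, from every safe configuration of every scene and for all headings, the safe distances almost surely hold throughout the step.

### B. Conventions and Cited Results

Throughout, $C$ denotes a constant that may change from line to line. It depends only on $\alpha$, $s$ and the radius $\rho$ introduced below. We assume that $p$ is sufficiently large in terms of these parameters.

**Similarity principle** [11]: If $\Phi$ is $C^1$ in a disk of radius at most $1$ and $|\bar\partial\Phi|\le A|\Phi|$, then $\Phi=e^{\chi}h$, where $h$ is holomorphic, $\chi$ is continuous and $|\chi|\le4A$.

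**Remez inequality** [14]: A trigonometric polynomial of degree at most $p$ that is bounded by $1$ on a subset of $[0,2\pi]$ of measure at least $\pi$ is bounded by $C^p$ everywhere.

## III. Problem Formulation

Fix $\rho\ge s+1$. The *resolution* of a placement is
$$\Delta(\rho)=\sup\big\{\min(1,\operatorname{dist}(y,Y')):\ z(Y)=z(Y'),\ y\in Y,\ |y|\le\rho\big\},$$
where $Y,Y'$ range over crowds of all sizes. When $\Delta(\rho)<1$, any crowd consistent with the readings reproduces the neighbors within distance $\rho$ to accuracy $\Delta(\rho)$, with none missing and none spurious.

**Theorem III.1.** *Under Assumption 1, every placement satisfies*
$$C^{-p}p^{-p/4}\le\Delta(\rho)\le C^pp^{-p/4}.$$
*If the sensors are equally spaced and two crowds satisfy $\|z(Y)-z(Y')\|_\infty\le\delta$, then every $y\in Y$ with $|y|\le\rho$ satisfies*
$$\min(1,\operatorname{dist}(y,Y'))\le C^p(p^{-p/4}+\delta).$$

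Next we quantify how much room a task leaves. The *slack* of a step $v$ against a source at relative position $y$ is
$$\sigma(v,y)=\frac{|y|-s}{2}-\Big\langle v,\frac y{|y|}\Big\rangle .$$
Nonnegative slack means that the step uses at most half of the gap. A scene has *margin* $\varepsilon$ if, from every safe configuration, some finite sequence of single-robot steps brings $n_g$ robots into the interior of the target's annulus, with each step having slack greater than $\varepsilon$ against every other source.

Let $p^*(\varepsilon)$ be the least $p$ for which some placement and some safe memoryless controller encapsulate the target almost surely, from every safe configuration of every scene of margin $\varepsilon$.

**Theorem III.2.** *Under Assumption 1:*

1. *For every placement, Algorithm 1 is safe. It almost surely encapsulates the target from every safe configuration of every scene of margin $C^pp^{-p/4}$.*
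2. *There is a scene of margin $C^{-p}p^{-p/4}$, with one mobile robot and $O(p)$ fixed sources, and a safe initial position outside the target's annulus with the following property. For every placement and every safe memoryless controller, the robot almost surely never leaves that position.*

*Consequently, as $\varepsilon\to0$,*
$$p^*(\varepsilon)=(4+o(1))\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

The exponent has a simple origin. With $p$ readings one can cancel about $p/2$ sources. Since the $j$th nearest source is at distance at least of order $\sqrt j$, the remaining signal is of order $\prod_{j\le p/2}j^{-1/2}\approx p^{-p/4}$.

## IV. Approach

In Sections IV-A and IV-B we construct weighted sums of the readings that cancel prescribed sources. Section IV-C uses them to prove the upper bounds of Theorem III.1, and Section IV-D gives the controller.

### A. Weighted Readings

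For $c\in\mathbb R^p$, define
$$u_c(y)=\sum_kc_k|y-\zeta_k|^{-\alpha}\quad(|y|>1),\qquad U_c(a)=\sum_kc_k|a-\zeta_k|^{-\alpha}\quad(|a|<1).$$
Then
$$c\cdot z(Y)=\sum_{y\in Y}u_c(y),\qquad u_c(y)=|y|^{-\alpha}U_c(1/\bar y).\tag{1}$$

Let $\mu_l=\sum_kc_k\zeta_k^l$ for $l\in\mathbb Z$, and let $M(c)=\max_{|l|\le p/2}|\mu_l|$. By the Vandermonde determinant, $M$ is a norm. Write $(1-t)^{-\alpha/2}=\sum_j b_jt^j$. The $b_j$ are positive and comparable to $(j+1)^{\alpha/2-1}$. Multiplying two such series gives
$$U_c(a)=\sum_{j,j'\ge0}b_jb_{j'}\,\mu_{j'-j}\,a^j\bar a^{j'}.\tag{2}$$

**Lemma IV.1.** *For every placement:*

- *(a) $|\mu_l|\le C^p(10/9)^{|l|}M(c)$ for all $l$;*
- *(b) $|U_c|+|\nabla U_c|\le C^pM(c)$ on $|a|\le4/5$;*
- *(c) $M(c)\le C^p\max_{|a|=1/2}|U_c|$.*

*Proof.* With $l_0=\lfloor p/2\rfloor$, we have
$$\sum_{j\ge0}\mu_{j-l_0}t^j=\frac{Q(t)}{\prod_k(1-\zeta_kt)},\qquad\deg Q<p.$$
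The coefficients of $Q$ involve only $\mu_{-l_0},\dots,\mu_{p-1-l_0}$, and have modulus at most $2^pM(c)$. Cauchy's estimate on $|t|=9/10$, together with $\mu_{-l}=\bar\mu_l$, gives (a). Substituting (a) into (2) gives (b), since $(10/9)(4/5)<1$. By (2), the Fourier coefficient of $U_c$ of order $-l$ on $|a|=1/2$ has modulus at least $b_{|l|}2^{-|l|}|\mu_l|$. This gives (c). ∎

### B. Cancelling Sources

The next lemma says that weighted readings behave like Lagrange interpolation polynomials, up to a factor $C^p$, for every $\alpha$.

**Lemma IV.2.** *Let $m=\lceil p/2\rceil$, and let $a_0,\dots,a_{m-1}$ be distinct points of the disk $|a|\le1/2$. There is $c\in\mathbb R^p$ such that $U_c(a_0)=1$ and*
$$|U_c(a)|\le C^p\prod_{j=1}^{m-1}\frac{|a-a_j|}{|a_0-a_j|}\qquad(|a|\le1/2).\tag{3}$$

*Proof.* Ignoring one sensor if necessary, assume $p=2m-1$.

**Step 1: A conjugate function.** Map the disk to the upper half-plane by
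$$\xi=i\,\frac{\zeta_p+a}{\zeta_p-a}.$$
Let $\xi_k\in\mathbb R$ be the image of $\zeta_k$ for $k<p$, and put $\vartheta_k=\arg(\xi-\xi_k)\in(0,\pi)$. Consider the functions
$$w=\varphi+i\psi=\gamma+\sum_{k<p}\gamma_k\Big(|\xi-\xi_k|^{-\alpha}-i\alpha\int_0^{\vartheta_k}\sin^\alpha t\,dt\Big),$$
with $\gamma\in\mathbb C$ and $\gamma_k\in\mathbb R$. They form a real vector space of dimension $2m$, because $\varphi$ blows up at $\xi_k$ whenever $\gamma_k\ne0$. Since
$$|\xi-\xi_k|=\frac{2|a-\zeta_k|}{|a-\zeta_p|\,|\zeta_k-\zeta_p|},$$
we have $\varphi=|a-\zeta_p|^\alpha U_c(a)$ for some $c\in\mathbb R^p$.

Put
$$f=(\operatorname{Im}\xi)^{\alpha/2}=\frac{(1-|a|^2)^{\alpha/2}}{|a-\zeta_p|^{\alpha}}.$$
Differentiating each summand of $w$ shows that $f^2\bar\partial\varphi+i\bar\partial\psi=0$. This equation is conformally invariant, so it also holds in the coordinate $a$. It implies
$$|\nabla\psi|=f^2|\nabla\varphi|,\qquad \bar\partial\Phi=\frac{\bar\partial f}{f}\,\bar\Phi,\qquad\text{where }\ \Phi=f\varphi+i\psi/f.\tag{4}$$
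Apply the similarity principle on disks $|a|<r<1$. If $w\not\equiv0$, its zeros are isolated and have positive multiplicities. These multiplicities are the local winding numbers of $\Phi$. They are also those of $w$, since $f>0$.

**Step 2: A nonzero $w$ has at most $m-1$ zeros, counted with multiplicity.** Suppose otherwise. Choose disjoint small circles around zeros whose multiplicities sum to at least $m$.

Call $\xi_k$ *active* if $\gamma_k\ne0$. The function $w$ extends continuously to the real axis away from the active points, and $\psi$ is constant on each of the resulting intervals. Perturb $\gamma$ so that these constants and $\operatorname{Re}\gamma$ are nonzero. A small perturbation preserves the winding numbers on the chosen circles.

Take the boundary of a large half-disk, indented by small semicircles at the active points, so that it encloses the chosen circles. This contour alternates between real segments and at most $p$ semicircles. On each segment, $\psi$ has a fixed nonzero sign. On each semicircle, $\varphi$ has a fixed nonzero sign, namely that of $\gamma_k$ or of $\operatorname{Re}\gamma$.

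Follow a continuous branch of $\arg w$. On each segment it stays in one interval $(j\pi,(j+1)\pi)$. Along each semicircle it varies by less than $\pi$, so $j$ changes by at most one. The winding number of the contour is therefore at most $p/2<m$. But all enclosed zeros contribute positively, so it is at least $m$, a contradiction.

It follows that $w\mapsto(w(a_0),\dots,w(a_{m-1}))\in\mathbb C^m$ is injective, and hence bijective. Choose $w$ with
$$w(a_0)=|a_0-\zeta_p|^\alpha,\qquad w(a_j)=0\quad(j\ge1).$$
Then $U_c(a_0)=1$ and $|\Phi(a_0)|\le1$. The points $a_1,\dots,a_{m-1}$ are simple zeros of $\Phi$, and there are no others.

**Step 3: Size.** On $|a|\le9/10$, the functions $f$ and $|a-\zeta_p|^\alpha$, their reciprocals and their gradients are bounded by $C$. By Lemma IV.1(b,c), both $\varphi$ and $\nabla\varphi$ are bounded on $|a|\le4/5$ by $C^p\max_{|a|\le1/2}|\varphi|$. Integrating $\nabla\psi$ from $0$ and using (4), we obtain
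$$\max_{|a|\le4/5}|\Phi|\le C^p\max_{|a|\le1/2}|\Phi|.\tag{5}$$

Let $P(a)=\prod_{j=1}^{m-1}(a-a_j)$. The similarity principle on $|a|<9/10$ gives $\Phi=e^\chi Ph$, where $|\chi|\le C$ and $h$ is holomorphic without zeros. We have $|P|\ge(3/10)^m$ on $|a|=4/5$ and $|P|\le1$ on $|a|\le1/2$. Thus (5) yields
$$H:=\max_{|a|\le4/5}|h|\le C^p\max_{|a|\le1/2}|h|.$$

The function $\log(H/|h|)$ is nonnegative and harmonic on $|a|<4/5$, and it is at most $Cp$ at some point of $|a|\le1/2$. By Harnack's inequality, it is at most $Cp$ on that whole disk, with a larger $C$. Hence $|h(a)/h(a_0)|\le C^p$ there, and
$$|U_c(a)|\le C|\Phi(a)|\le C^p|P(a)/P(a_0)|.\qquad∎$$

### C. Locating Neighbors

*Proof of the upper bounds in Theorem III.1.* Let $y_0\in Y$ with $|y_0|\le\rho$, and suppose that $\lambda=\min(1,\operatorname{dist}(y_0,Y'))>0$. List the points of $(Y\cup Y')\setminus\{y_0\}$ as $t_1,t_2,\dots$ in order of increasing modulus. By an area comparison, a crowd has at most $(t+1)^2\le9t^2/4$ points of modulus at most $t$, for $t\ge2$. Therefore
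$$|t_j|\ge\sqrt j/3.\tag{6}$$

Set $a_0=1/\bar y_0$, and set $a_j=1/\bar t_j$ for $j\le m-4$, as far as the list extends. Complete the list of $m$ nodes with distinct *filler* nodes whose moduli are smaller than $1/(2\rho)$ and than $1/|t|$ for all $t\in Y\cup Y'$. Let $c$ be given by Lemma IV.2.

We first bound the denominator in (3). A filler is at distance at least $1/(2\rho)$ from $a_0$. For the other nodes,
$$|a_0-a_j|=\frac{|y_0-t_j|}{|y_0||t_j|}\ge\frac{\min(1,|y_0-t_j|)}{\rho(\rho+1)}.$$
At most one $t_j$ is at distance less than $1$ from $y_0$, and its distance is then $\lambda$. So
$$\prod_{j\ge1}|a_0-a_j|\ge C^{-p}\lambda.\tag{7}$$

By (3), $u_c(t_j)=0$ for $j\le m-4$. Let $t$ be a later point of the list. If such a point exists, there are exactly three fillers, each within $2/|t|$ of $1/\bar t$. For $j\le m-4$ we have $|1/\bar t-a_j|\le2/|t_j|\le6/\sqrt j$. Hence
$$|u_c(t)|\le\frac{C^p}{\lambda\sqrt{(m-4)!}}\,|t|^{-3}\le\frac{C^pp^{-p/4}}{\lambda}\,|t|^{-3}.$$
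By (6), $\sum_j|t_j|^{-3}\le C$, regardless of the sizes of the crowds. Since $y_0\in Y\setminus Y'$, Eq. (1) gives
$$\rho^{-\alpha}\le u_c(y_0)\le|c\cdot(z(Y)-z(Y'))|+C^pp^{-p/4}/\lambda.\tag{8}$$
When the readings agree, this gives $\lambda\le C^pp^{-p/4}$.

For equally spaced sensors, discrete Fourier inversion gives $|c_k|\le M(c)$. By Lemma IV.1(c), (3) and (7), $M(c)\le C^p/\lambda$. The first term on the right of (8) is therefore at most $C^p\delta/\lambda$, which proves the noise bound. ∎

### D. Control for Each Robot

The robot proposes a random step and takes it if the step is admissible for every crowd that explains the readings.

**Algorithm 1** (input: the current reading vector $z$)

1. With probability $1/2$, stay in place and end this time step.
2. Otherwise, draw $v$ uniformly from the unit disk.
3. If $\sigma(v,y)\ge0$ for every crowd $Y'$ with $z(Y')=z$ and every $y\in Y'$, turn toward $v$ and move by $v$. Otherwise stay in place.

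The rejected pairs $(z,v)$ form a countable union of compact sets, so the rule is measurable. It depends on neither the scene nor the number of robots.

## V. Safety and Liveness Guarantees

In this section we prove part 1 of Theorem III.2.

### A. Safety: Collision Avoidance

**Lemma V.1.** *Steps with nonnegative slack, taken from a safe configuration, maintain all safe distances throughout the motion. In particular, Algorithm 1 is safe.*

*Proof.* This is the buffered Voronoi argument of [12]. Consider two sources with relative position $y$ and steps $v,v'$, and put $e=y/|y|$. Both $\langle v,e\rangle$ and $-\langle v',e\rangle$ are at most $(|y|-s)/2$, also when a source stays in place. Hence $\langle y+t'v'-tv,e\rangle\ge s$ for all $t,t'\in[0,1]$. Finally, the true crowd is among those tested in line 3. ∎

### B. Absence of Spurious Deadlocks

**Lemma V.2.** *Suppose $\Delta(s+2)\le\varepsilon<1$. At every heading, Algorithm 1 accepts each proposed step whose slack against every true source exceeds $\varepsilon$.*

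*Proof.* Let $Y'$ have the same readings as the true crowd, and let $y'\in Y'$. If $|y'|>s+2$, then $\sigma(v,y')>0$. Otherwise some true source $y$ satisfies $|y-y'|\le\varepsilon$. The map $y\mapsto y/|y|$ is $1/s$-Lipschitz on $\{|y|\ge s\}$, so
$$\sigma(v,y')\ge\sigma(v,y)-(1/2+1/s)\varepsilon>0.\qquad∎$$

### C. Liveness: Encapsulating the Target

**Lemma V.3.** *If $\Delta(s+2)\le\varepsilon<1$, Algorithm 1 almost surely encapsulates the target from every safe configuration of a scene of margin $\varepsilon$.*

*Proof.* Fix a safe configuration and a sequence of steps from it, as in the definition of margin. All the required inequalities are strict. They therefore persist under sufficiently small changes of the initial configuration and of the step vectors. By Lemmas V.1 and V.2, these perturbed steps are safe and are accepted.

At each time, with probability bounded below independently of the headings, the designated robot proposes such a step and all other robots stay. So encapsulation occurs within a bounded time, with probability bounded below, throughout a neighborhood of the chosen configuration.

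Finitely many such neighborhoods cover the compact set of safe configurations. Thus there are $T$ and $\pi_0>0$ such that encapsulation occurs within $T$ steps with probability at least $\pi_0$ from every state. The probability of failing for $jT$ steps is at most $(1-\pi_0)^j$, which tends to zero. ∎

The upper bound on $\Delta(s+2)$ now gives part 1 of Theorem III.2.

## VI. Analysis of the Number of Sensors

In this section we prove the lower bounds. We construct a distant crowd that can mask any sufficiently small displacement of a neighbor, and then use it to force a deadlock.

### A. A Masking Crowd

Put $N=2p+1$, $L=2s+10$ and $R=L\sqrt N$.

**Lemma VI.1.** *There are $\eta=C^{-p}p^{-p/4}$ and a set $W$ of $N$ points in the annulus $R\le|w|\le2R$, with pairwise distances at least $L$, that have the following property. For every placement, and any $y,y'$ joined by a path of length at most $(s+1)\eta$ in $\{|y|\ge2\}$, one can move each point of $W$ by at most $1$ to obtain a set $W'$ with*
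$$z(\{y\})+z(W)=z(\{y'\})+z(W').$$

*Proof.* **Step 1: Expansions.** By (1) and (2),
$$u_c(re^{i\theta})=\sum_{l\in\mathbb Z}\mu_le^{-il\theta}G_{|l|}(r),\qquad G_l(r)=\sum_{j\ge0}b_jb_{j+l}\,r^{-\alpha-l-2j}.$$
Termwise differentiation gives
$$|G_l'(r)|+|G_l''(r)|\le C(3/R)^l\qquad(r\ge R/2).\tag{9}$$
All terms of $G_l'$ have the same sign. Keeping only the first gives
$$|G_l'(r)|\ge C^{-p}R^{-l}\qquad(R\le r\le2R,\ 0\le l\le p).\tag{10}$$

Define the norm $\|c\|=\max_{|l|\le p}|\mu_l|R^{-|l|}$, so that $M(c)\le R^{p/2}\|c\|$. Let $T_c$ be the part of the series for $\partial_ru_c$ with $|l|\le p$. Using (9), and Lemma IV.1(a) for the terms with $|l|>p$, we get
$$|\partial_ru_c-T_c|\le C^pR^{-p/2}\|c\|,\qquad|\partial_r^2u_c|\le C^p\|c\|\qquad(r\ge R/2).\tag{11}$$

**Step 2: Choosing $W$.** Every $T_c$ lies in the $N$-dimensional real space spanned by
$$G_l'(r)\cos l\theta\quad(0\le l\le p),\qquad G_l'(r)\sin l\theta\quad(1\le l\le p).$$
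This space does not depend on the placement. We use a separated version of Fekete points. Among all $N$-tuples in the annulus with pairwise distances at least $L$, let $W=(w_1,\dots,w_N)$ maximize the modulus of the evaluation determinant of this basis.

The maximum is positive. Indeed, $N$ disks of radius $L$ cover at most a third of the annulus, so tuples with pairwise distances greater than $L$ exist and form an open set. The determinant is real-analytic and not identically zero, so it cannot vanish on that set.

By maximality and Cramer's rule,
$$|T_c(w)|\le N\max_j|T_c(w_j)|$$
at every point $w$ of the annulus at distance at least $L$ from $W$. By the same area count, such points make up at least half of some circle $|w|=r\in[R,2R]$. On this circle $T_c$ is a trigonometric polynomial of degree at most $p$. The Remez inequality bounds its Fourier coefficients, and (10) then gives
$$\|c\|\le C^p\max_j|T_c(w_j)|.$$
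Since $R^{-p/2}\le p^{-p/4}$, the error term in (11) can be absorbed for large $p$. Therefore
$$\sum_j|\partial_ru_c(w_j)|\ge\kappa\|c\|\quad\text{for all }c,\qquad\text{with }\kappa=C^{-p}.\tag{12}$$

**Step 3: Adjusting $W$.** For $\tau\in[-1,1]^N$, let $W_\tau$ be obtained by moving $w_j$ radially by $\tau_j$. Put $\Psi(\tau)=z(W_\tau)-z(W)$ and $J=D\Psi(0)$. Measure reading vectors in the dual norm $\|q\|_*=\max_{\|c\|\le1}c\cdot q$.

The left side of (12) is the support function of $J([-1,1]^N)$. Hence every $q$ equals $Jh$ for some $h$ with $\|h\|_\infty\le\|q\|_*/\kappa$. By (11),
$$\|(D\Psi(\tau)-J)h\|_*\le\Lambda\|\tau\|_\infty\|h\|_\infty,\qquad\text{with }\Lambda=C^p.$$

Let $t=\min(1,\kappa/(2\Lambda))$, and suppose $\|q\|_*\le\kappa t/2$. We solve $\Psi(\tau)=q$ by Graves' iteration [15]. Starting from $\tau=0$, repeatedly add to $\tau$ a solution $h$ of $Jh=q-\Psi(\tau)$ that satisfies the bound above. Inductively, the residual norm at least halves each time, and the increments sum to at most $2\|q\|_*/\kappa\le t$. The iterates therefore converge to a solution in $[-1,1]^N$.

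Finally, take $q=z(\{y\})-z(\{y'\})$. By (1) and Lemma IV.1(b),
$$|\nabla u_c|\le C^pM(c)\le C^pR^{p/2}\|c\|\quad\text{on }\{|y|\ge2\}.$$
Since $R\le C\sqrt p$, we get $\|q\|_*\le C^pp^{p/4}\eta$. This is at most $\kappa t/2$ when the constant in the definition of $\eta$ is large enough. ∎

Take $y=s+\eta$ and $y'=s$. The crowds $\{y\}\cup W$ and $\{y'\}\cup W'$ have the same readings, so $\Delta(\rho)\ge\eta$. This completes the proof of Theorem III.1.

### B. Deadlock in an Open Doorway

Consider the scene with $n=n_g=1$, $r_g^{\rm encap}=s+1$, and the following fixed sources:

- two *posts* at $\pm i(s+\eta)$;
- the target at $3L$;
- the set $W$;
- a *wall* of equally spaced sources on $|x|=3R$, at least $s$ apart and with arc spacing at most $3s/2$.

Let $F$ be the component containing the origin. Every point with $\big||x|-3R\big|<s/4$ is at distance less than $s$ from a wall source, so $F\subset\{|x|\le3R-s/4\}$.

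**Lemma VI.2.** *This scene has margin $\eta/5$.*

*Proof.* Any step has slack at least $1/2$ against a source at distance at least $s+3$. Regard the pair of posts, the wall, the target and each point of $W$ as separate groups. Different groups are at least $L$ apart, so at most one group matters for each step.

Put $s_0=1/(10s)$ and
$$K=\{x:\ |x|\le3R-s-3,\ \operatorname{dist}(x,S)\ge s+s_0\}.$$
This is a disk from which finitely many open topological disks have been removed, with disjoint closures lying in its interior. Hence $K$ is path-connected. It also meets the interior of the target's annulus. Steps of length at most $s_0/4$ from points of $K$ have slack at least $s_0/4>\eta/5$. It remains to reach $K$ from each $x\in F\setminus K$.

*Near the target or a point of $W$:* A unit step directly away has slack at least $1$ against that source and ends in $K$.

*Near the wall:* Take unit steps toward the origin until $K$ is reached. Against a wall source at distance $D\le s+3$, the slack is at least
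$$\frac{9R^2-|x|^2-D^2}{2|x|D}\ge\frac1D\Big(\frac s4-\frac{D^2}{2|x|}\Big)\ge\frac{s}{8(s+3)}\ge\frac1{20}$$
for large $p$.

*Near the posts:* By symmetry, assume $\operatorname{Re}x\ge0$ and $\operatorname{Im}x\ge0$. Let $e$ be the unit vector from the upper post to $x$, and take $v=1/2+\eta e/4$. The real term $1/2$ does not decrease the slack against either post. The slack against the upper post is thus at least $\eta/4$. The lower post is at distance at least $s+\eta$, so the slack against it is at least $\eta/2-\eta/4$. After the step, both distances are at least $\sqrt{s^2+1/4}-\eta/4\ge s+s_0$, so the robot is in $K$. ∎

**Lemma VI.3.** *For every placement and every safe memoryless controller, a robot starting at the origin of this scene almost surely never leaves it.*

*Proof.* Fix a heading. Rotating the robot only changes the placement, so Lemma VI.1 applies.

For each of the four unit vectors $e=\pm ie^{\pm i\eta}$, move the nearer post to $se$. This can be done along a path of length $(s+1)\eta$ in $\{|y|\ge2\}$. Adjust $W$ by Lemma VI.1. The result is a valid scene in which the origin is safe and the readings there are unchanged.

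In the modified scene, every step with $\langle v,e\rangle>0$ immediately violates the safe distance. A safe controller must therefore give such steps probability zero at these readings. Every nonzero $v$ has positive inner product with one of the four vectors, so $v=0$ almost surely. The robot may turn, but the same argument applies at its new heading. ∎

These two lemmas prove part 2 of Theorem III.2.

### C. Consequences

**Effect of the margin:** The two thresholds $C^{\pm p}p^{-p/4}$ both equal $\exp(-(1/4+o(1))p\log p)$. A scene of margin $\varepsilon$ also has every smaller positive margin, and a controller can ignore additional sensors. Inverting the thresholds therefore gives the formula for $p^*(\varepsilon)$, which completes the proof of Theorem III.2.

**Effect of noisy sensors:** Suppose each reading has additive error at most $\delta$. Use the least number $p$ of equally spaced sensors with $p^{-p/4}\le\delta$. Then $C^p=\delta^{-o(1)}$ as $\delta\to0$. By Theorem III.1, any crowd that fits the data to within $\delta$ locates the neighbors within distance $\rho$ to accuracy $\delta^{1-o(1)}$, for every swarm size.

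**Effect of memory:** In a scene with one mobile robot, a robot with memory and one sensor can turn in place and collect the readings of any placement. It can then run Algorithm 1 with $p$ as large as needed and leave the doorway. The lower bound thus measures the cost of having no memory.

## VII. Conclusion

We showed that superposition of power-law signals does not prevent a robot from locating its neighbors in an arbitrarily large swarm. Up to factors exponential in $p$, the best accuracy with $p$ noiseless rim sensors is $p^{-p/4}$, whatever the decay exponent and the placement. This determines the asymptotic number of sensors that safe memoryless encapsulation requires at a given margin. Our constants are not optimized and give no design rule for small $p$. It remains open to evaluate the test in Algorithm 1 efficiently, and to find the resolution for signals that are cut off inside the workspace.

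## References

[1] H. Sinhmar and H. Kress-Gazit, "Decentralized control of minimalistic robotic swarms for guaranteed target encapsulation," arXiv:2212.08984, 2022.

[2] H. Sinhmar and H. Kress-Gazit, "Guaranteed encapsulation of targets with unknown motion by a minimalist robotic swarm," *IEEE Trans. Robotics*, vol. 40, 2024.

[3] H. Sinhmar and H. Kress-Gazit, "Multi-source encapsulation with guaranteed convergence using minimalist robots," arXiv:2404.19138, 2024.

[4] E. J. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," *Comm. Pure Appl. Math.*, vol. 67, 2014.

[5] D. Batenkov, G. Goldman, and Y. Yomdin, "Super-resolution of near-colliding point sources," arXiv:1904.09186, 2019.

[6] A. El Badia and T. Ha-Duong, "An inverse source problem in potential analysis," *Inverse Problems*, vol. 16, 2000.

[7] X. Duan, "Critical points of line restrictions of signed point-charge potentials," arXiv:2608.28376, 2026.

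[8] G. Oliveira, "Critical points of point charge potentials along lines," arXiv:2609.00336, 2026.

[9] G. Binyamini, A. Kiro, A. Logunov, D. Novikov, and D. Zakharov, "Estimating the number of real zeros of linear combinations of radicals of polynomials," arXiv:2609.02871, 2026.

[10] A. Weinstein, "Generalized axially symmetric potential theory," *Bull. Amer. Math. Soc.*, vol. 59, 1953.

[11] I. N. Vekua, *Generalized Analytic Functions*. Pergamon, 1962, ch. III.

[12] D. Zhou, Z. Wang, S. Bandyopadhyay, and M. Schwager, "Fast, on-line collision avoidance for dynamic vehicles using buffered Voronoi cells," *IEEE Robotics and Automation Letters*, vol. 2, 2017.

[13] S. M. LaValle, "Sensing and filtering: A fresh perspective based on preimages and information spaces," *Foundations and Trends in Robotics*, vol. 1, 2012.

[14] F. L. Nazarov, "Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type," *St. Petersburg Math. J.*, vol. 5, 1994.

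[15] L. M. Graves, "Some mapping theorems," *Duke Math. J.*, vol. 17, 1950.
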